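# Posteriors of Fixed Shape and Plug-in Type Predictive Densities in Multivariate Location and Location-Scale Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian predictive density attached to an S-Hellinger distance is of plug-in type whenever the data move the posterior without changing its shape. We determine when the posterior has this property, in every dimension, with no smoothness, positivity, support or moment assumption on the densities. For a known scale and a proper prior density, it does so if and only if, in suitable linear coordinates, the noise and the prior split into matching independent normal, log-gamma and exponential factors. Under a Fourier condition on the target density, these are also the only such models with a predictive density of plug-in type. For an unknown scalar scale, the right invariant prior and at least four observations, the posterior has a fixed shape if and only if the noise is normal, exponential on a simplicial cone, or uniform on a simplex.

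**Key words:** S-Hellinger distances, Predictive density estimation, Plug-in estimators, Equivariant sufficiency, Characterization of distributions.

**AMS 2010 Mathematics Subject Classification:** 62H05, 62F15, 62B05.

**Résumé.** Nous caractérisons, sans hypothèse de régularité sur les densités, les modèles dont la loi a posteriori a une forme fixe. À échelle connue et pour une densité a priori propre, ce sont les produits de facteurs normaux, log-gamma et exponentiels appariés, à un changement linéaire de coordonnées près. À échelle scalaire inconnue, pour la loi a priori invariante à droite et au moins quatre observations, le bruit est normal, exponentiel sur un cône simplicial ou uniforme sur un simplexe.

## 1. Introduction

Let $p$ and $q$ be probability densities on $\mathbb R^d$. Given $(\theta,\sigma)$, let $X_1,\dots,X_n$ and $Y$ be independent, with

$$X_i\sim\sigma^{-d}p\big((x-\theta)/\sigma\big),\qquad Y\sim q(y|\theta,\sigma)=\sigma^{-d}q\big((y-\theta)/\sigma\big).$$

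When the scale is known we take $\sigma=1$. For $\alpha\in[0,1]$ and $\beta=(1+\alpha)/2$, the S-Hellinger distance of Ghosh et al (2017) between $q$ and $\hat q$ is $\beta^{-1}\int(\hat q^\beta-q^\beta)^2$. With this loss, a prior $\pi$ and data $\mathbf x$, Ommane and Ouassou (2019) associate the predictive density

$$\hat q_\pi(y|\mathbf x)\propto k^{1/\beta}(y,\mathbf x),\qquad k(y,\mathbf x)=\mathbb E\big[q^\beta(y|\theta,\sigma)\,\big|\,\mathbf x\big].\tag{1}$$

The function $k^{1/\beta}$ minimizes the posterior loss among nonnegative functions, and it is integrable by Jensen's inequality. Its normalization is the Bayes rule among densities for $\alpha\in\{0,1\}$. For other $\alpha$ we take (1) as a definition.

Their Proposition 2, like Lemma 2.4 in the preprint of Kubokawa et al (2015), assumes a posterior of the form $g(\theta-\hat\theta(x))$. Then (1) is of plug-in type: it is one fixed density, centred at a point estimate. This holds in the normal model with a normal prior, and their Example 3 asserts it for a Laplace model with a Laplace prior. That assertion is incorrect, and it leads to our question. *In which models does the posterior have a fixed shape?*

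For a known scale and a proper prior density, we show that the only such models are products of normal, log-gamma and exponential models, up to a linear change of coordinates. Independence of the components is part of the conclusion. We then turn to an unknown scale, which Ommane and Ouassou leave as a direction for future work. For the right invariant prior and $n\ge4$, the log-gamma laws and all mixed products disappear, and the uniform law on a simplex appears.

The laws in these lists are classical when $d=1$. Kac (1939), Lukacs (1955) and Ferguson (1964) characterized the normal, gamma and exponential laws by the independence of two *prescribed* statistics. The normal and log-gamma laws are the one-parameter exponential location families (Dynkin (1951), Ferguson (1962)). Pfanzagl (1972) derived them from a real, continuous, equivariant sufficient statistic, for mutually absolutely continuous laws. Eberl (1983) related equivariant sufficiency to independence and characterized normality through linear statistics. For location-scale families on the line with $\log p$ locally integrable and $n\ge3$, Mattner (2000) showed that only the normal law has a complete sufficient statistic.

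For $n=1$ our question also arises in causal inference, as the reversibility of a linear additive noise model. Zhang and Hyvärinen (2009, Lemma 7) solved the scalar case for three times differentiable densities and positive noise density. For vectors, Göbler et al (2025) obtain a necessary differential equation under smoothness and positivity, and leave its solutions open.

To our knowledge, both multivariate classifications are new. The main obstacle is that the supports are arbitrary measurable sets which move with the parameter, so that one can neither take logarithms nor differentiate. We remove it by an exchange argument.

Section 2 contains that argument. Section 3 states the two classifications and their consequences for (1), and Section 4 lists what remains open. The Appendix gives three auxiliary lemmas and the longer proofs.

## 2. Posterior distributions of fixed shape

We identify the parameter with the map $\gamma:x\mapsto(x-\theta)/\sigma=\tau x+\eta$. These maps form a group $G$ with identity $e$. It consists of the translations when the scale is known, and of the homotheties ($\tau>0$) when it is unknown. We equip $G$ with the right invariant measure $d\gamma=d\eta$ in the first case, and $d\gamma=d\eta\,d\tau/\tau$ in the second. Functions, and the sets where they are positive, are understood up to null sets. Put

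$$R_tf(\gamma)=f(\gamma t),\qquad \mathcal O(f)=\{cR_tf:\ c>0,\ t\in G\}.$$

Note that $R_sR_t=R_{st}$, and that $R_t$ multiplies any power of $\tau$ by a constant.

**Definition 1.** The posterior has a *fixed shape* if there is a density $g$ on $G$ such that, for almost every $\mathbf x$ with positive marginal density, the posterior density of $\gamma$ is $R_tg$ for some $t=t(\mathbf x)$.

Writing $tx=\hat\theta+\hat\sigma x$, this says that the posterior law of $\big((\hat\theta-\theta)/\sigma,\ \hat\sigma/\sigma\big)$ does not depend on the data. A change of variables in (1) then gives, for every $q$ and $\alpha$, a density $f$ such that

$$\hat q_\pi(y|\mathbf x)=\hat\sigma^{-d}f\big((y-\hat\theta)/\hat\sigma\big).\tag{2}$$

We use two elementary facts.

**(F1)** If $f_1,f_2\in L^2(G)$, then $t\mapsto f_1R_tf_2$ is continuous into $L^1$, and its integral tends to $0$ as $t$ leaves compact sets. This follows by approximation with continuous functions of compact support.

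**(F2)** If $f\ge0$ is integrable and nonzero, then $\mathcal O(f)\cup\{0\}$ is closed in $L^1$, and $(c,t)\mapsto cR_tf$ is a homeomorphism onto $\mathcal O(f)$. Indeed, $R_tf\to0$ in $L^1_{\rm loc}$ as $t$ leaves compact sets. So if $c_iR_{t_i}f$ has a nonzero limit, then $c_i$ converges and $t_i$ stays in a compact set. Also, $R_tf=f$ forces all powers of $t$ into a compact set, which gives $t=e$.

The next proposition is the key step.

**Proposition 1 (Exchange argument).** *Let $f_1,f_2\in L^2(G)$ and $g$ be nonnegative and nonzero. Suppose that $f_1R_tf_2\in\mathcal O(g)\cup\{0\}$ for almost every $t$. Then, for all $s,t\in G$,*

$$R_sf_1\,R_tf_2\in\mathcal O(g)\cup\{0\}\qquad\text{and}\qquad\sqrt{R_sg\,R_tg}\in\mathcal O(g)\cup\{0\}.$$

**Proof.** By Fubini's theorem, $f_1R_tf_2\ne0$ for a set of $t$ of positive measure. Hence $g\in L^1$, and we may assume $\int g=1$. By (F1) and (F2) the hypothesis holds for every $t$. Applying $R_s$ gives the first assertion.

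The integral of $R_sf_1R_tf_2$ is $m(s^{-1}t)$, where $m(t)=\int f_1R_tf_2$. By (F1), $m$ attains a positive maximum on a compact set. Let $t_0$ be the maximizer that is lexicographically largest in the coordinates $(\tau,\eta_1,\dots,\eta_d)$. Choose $a\in G$ such that, with $b=at_0$,

$$R_af_1\,R_bf_2=m(t_0)\,g.$$

Let $F=\sqrt{R_sg\,R_tg}$ be nonzero. Define

$$\Psi(r)=\int\sqrt{gR_rg},\qquad D=\{r\in G:\ \sqrt{gR_rg}\in\mathcal O(F)\}.$$

The set $D$ contains $s^{-1}t$. By (F1) and (F2), $D\cap\{\Psi\ge\varepsilon\}$ is compact for every $\varepsilon>0$. So $\Psi$ attains its maximum over $D$ at some $r$.

We now exchange the two translates of $f_2$. With $\delta=a^{-1}ra$,

$$\begin{aligned}
m(t_0)^2\,gR_rg&=(R_af_1\,R_bf_2)(R_{ra}f_1\,R_{rb}f_2)\\
&=(R_af_1\,R_{rb}f_2)(R_{ra}f_1\,R_bf_2)\\
&=m(\delta t_0)\,m(\delta^{-1}t_0)\,R_{s'}g\,R_{t'}g
\end{aligned}$$

for some $s',t'\in G$, by the first assertion. Hence $r'=s'^{-1}t'$ lies in $D$. Taking square roots and integrating,

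$$m(t_0)\Psi(r)=\sqrt{m(\delta t_0)\,m(\delta^{-1}t_0)}\ \Psi(r').$$

Since $\Psi(r')\le\Psi(r)$, both $\delta t_0$ and $\delta^{-1}t_0$ maximize $m$. Their $\tau$-coordinates are $\tau_\delta^{\pm1}\tau_{t_0}$, so $\tau_\delta=1$ by the choice of $t_0$. Their $\eta$-coordinates are then $\eta_{t_0}\pm\eta_\delta$, so $\eta_\delta=0$. Thus $r=e$ and $g\in\mathcal O(F)$, which means $F\in\mathcal O(g)$. □

Write $L^0(S)$ for the space of finite measurable functions on $S$, with local convergence in measure. Its finite-dimensional subspaces are closed and carry their usual topology. The following dimension bound is in the spirit of Barndorff-Nielsen and Pedersen (1968).

**Lemma 1.** *Let $g$ be a density on $G$ such that*

$$\sqrt{R_sg\,R_tg}\in\mathcal O(g)\quad\text{for all }s,t\in G.\tag{3}$$

*Put $S_t=\{R_tg>0\}$, $S=S_e$ and $H=\{h:S_h=S\}$. Then $H$ is a closed connected subgroup of $G$. There is a space $E\subset L^0(S)$ containing the constants, with $\dim E\le1+\dim H$, such that $\log f-\log g\in E$ for every $f\in\mathcal O(g)$ that is positive on $S$.*

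**Proof.** The subgroup $H$ is closed because translation is continuous in $L^1_{\rm loc}$. Let $E$ be spanned by the constants and the functions $\log R_hg-\log g$, $h\in H$.

Take $h_0=e$ and $h_1,\dots,h_r\in H$, with weights $\omega_i\ge0$ of sum one. Consider $1_S\prod_i(R_{h_i}g)^{\omega_i}$. It lies in $\mathcal O(g)$ for dyadic weights, by iterating (3). It is continuous in $\omega$ as an element of $L^1$, by dominated convergence. By (F2) it is therefore a multiple of $R_{h(\omega)}g$ for every $\omega$, with $h(\omega)\in H$ continuous.

The case $r=1$ shows that $H$ is connected. If the functions $\log R_{h_i}g-\log g$, $1\le i\le r$, are independent modulo constants, then $h(\cdot)$ is injective. Invariance of domain gives $r\le\dim H$.

Finally, let $f\in\mathcal O(g)$ be positive on $S$. Then $\sqrt{fg}$ is positive exactly on $S$, so it equals $cR_hg$ with $h\in H$. Taking logarithms completes the proof. □

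## 3. Plug-in type estimators beyond the normal case

### 3.1. Known scale

Fix linear coordinates $(u,v,z)\in\mathbb R^{j_1}\times\mathbb R^{j_2}\times\mathbb R^{j_3}$ on $\mathbb R^d$, where some blocks may be absent. The *class* attached to these coordinates consists of the densities proportional to

$$\exp\big(-\tfrac12u'Qu+\mu'u\big)\ \prod_{i=1}^{j_2}\exp\big(a_iv_i-b_ie^{v_i}\big)\ \prod_{i=1}^{j_3}e^{-\lambda_iz_i}1\{z_i\ge c_i\},\tag{4}$$

with $Q$ positive definite, $a_i,b_i,\lambda_i>0$, and $\mu$, $c_i$ arbitrary.

**Theorem 1.** *Let $N\ge2$, and let $V_1,\dots,V_N$ be independent random vectors in $\mathbb R^d$ with densities $f_1,\dots,f_N$. The following are equivalent.*

1. *There is a measurable $\mathbb R^d$-valued statistic $T$, with $T(V_1+w,\dots,V_N+w)=T(V_1,\dots,V_N)+w$ for all $w$, that is independent of the differences $(V_i-V_1)_{i\le N}$.*
2. *There is a density $g$ such that $\prod_iR_{t_i}f_i\in\mathcal O(g)\cup\{0\}$ for almost all translations $t_1,\dots,t_N$.*
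3. *The densities $f_1,\dots,f_N$ belong to one class.*

**Proof.** Given $D_i=V_i-V_1$, $i\le N$, the density of $V_1$ is proportional to $\prod_iR_{D_i}f_i$. This product vanishes where the density of the differences does. An equivariant statistic has the form $V_1+t(D)$, so 1 implies 2.

Within a class, a translation fixes $(Q,a,\lambda)$ and can give $(\mu,b,c)$ any prescribed value. Under products, the parameters $(Q,a,\lambda)$ add. So 3 gives $\prod_iR_{D_i}f_i\propto R_{t(D)}g$ with $t$ continuous, and $V_1+t(D)$ satisfies 1.

That 2 implies 3 is proved in Section 5.2. □

The posterior density of $\eta=-\theta$ is proportional to $\pi(-\eta)\prod_ip(\eta+x_i)$. Taking $N=n+1$ or $N=n$ answers our question.

**Corollary 1.** *Let the scale be known.*

*(a) For a proper prior density $\pi$ and any $n\ge1$, the posterior has a fixed shape if and only if $p$ and $\pi(-\,\cdot)$ belong to one class.*

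*(b) For the flat prior and any $n\ge2$, it has a fixed shape if and only if $p$ belongs to some class.*

**Corollary 2.** *In either setting of Corollary 1, fix $\alpha\in[0,1]$. Suppose that $q^\beta$ is integrable and that its Fourier transform vanishes on no nonempty open set.*

*(a) We have $\hat q_\pi(y|\mathbf x)=f(y-\hat\theta(\mathbf x))$ almost surely, for some $f$ and $\hat\theta$, if and only if the corresponding condition of Corollary 1 holds.*

*(b) Let $\pi$ be proper and $q=\rho^{-d}p(\cdot/\rho)$ with $\rho>0$. Then $\hat q_\pi$ is a rescaled plug-in density $c^{-d}q\big((y-\hat\theta(\mathbf x))/c\big)$, with a constant $c>0$, if and only if $p$ and $\pi$ are normal with proportional covariance matrices.*

The hypothesis on $q$ holds whenever $q(y)\le Me^{-\varepsilon\|y\|}$, since the transform is then analytic.

**Proof.** (a) Sufficiency is (2). Conversely, $k(\cdot+\hat\theta(\mathbf x),\mathbf x)$ is a multiple of $f^\beta$ with integral $\int q^\beta$, so it does not depend on $\mathbf x$. It is the convolution of $q^\beta$ with the posterior density of $\theta-\hat\theta(\mathbf x)$. These posterior densities thus have Fourier transforms that agree on a dense set, so they coincide.

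(b) By (a), $q$ and $k$ factorize in the coordinates of (4). In a coordinate $z_i$, the factor of $k$ is positive on the whole line, while that of $q$ is not. In a coordinate $v_i$, the factor of $k$ is bounded below by an exponential at $+\infty$, while that of $q$ decays doubly exponentially. So only the normal block is present. If $p$ and $\pi$ have covariances $\Gamma$ and $\Gamma_0$, then $\hat q_\pi$ is normal with covariance

$$\rho^2\Gamma+\beta\,(\Gamma_0^{-1}+n\Gamma^{-1})^{-1}.$$

This is a multiple of $\Gamma$ exactly when $\Gamma_0$ is. □

**Example 1 (Univariate Laplace distribution).** A Laplace density is not of the form (4), so no proper prior density gives its posterior a fixed shape. For a centred Laplace prior with the scale of the noise and $n=1$, this is visible directly: the posterior density is constant between $0$ and $x$.

**Example 2 (Exponential distribution).** Let $-\theta$, $X_i-\theta$ and $Y-\theta$ be exponential with rates $\lambda_0$, $\lambda_x$ and $\lambda_y$. With $\hat\theta=\min(0,x_1,\dots,x_n)$,

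$$\hat q_\pi(y|\mathbf x)\propto\exp\Big(-\lambda_y(y-\hat\theta)_+-\frac{\lambda_0+n\lambda_x}{\beta}(\hat\theta-y)_+\Big).$$

So an asymmetric Laplace predictor of plug-in type does occur, in the one-sided model.

**Example 3 (Log-gamma distribution).** Let $p=q\propto\exp(av-be^v)$ and $\pi(\theta)\propto\exp(-a_0\theta-b_0e^{-\theta})$. With $\hat\theta=\log(b_0+b\sum_ie^{x_i})$,

$$\hat q_\pi(y|\mathbf x)\propto e^{a(y-\hat\theta)}\big(1+\beta be^{y-\hat\theta}\big)^{-a-(a_0+na)/\beta}.$$

**Remark 1.** Neither assumption on the prior in Corollary 1(a) can be dropped. With the flat prior and $n=1$, every $p$ gives a fixed shape. With a prior on the integers and noise uniform on $(0,1)$, the posterior is always a point mass.

### 3.2. Unknown scale

We now take the right invariant prior $d\theta\,d\sigma/\sigma$. Put $L_{\mathbf x}(\gamma)=\prod_ip(\gamma x_i)$. The posterior density with respect to $d\gamma$ is proportional to $\tau^{(n-1)d}L_{\mathbf x}$.

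For $n\ge2$ it is proper for almost every $\mathbf x$. Indeed, let $p_n$ be the density of $(X_i-X_1)_{i\ge2}$ when $\sigma=1$. Then

$$\int\tau^{(n-1)d}L_{\mathbf x}\,d\gamma=\int_0^\infty p_n\big(\tau(x_i-x_1)_{i\ge2}\big)\,\tau^{(n-1)d-1}\,d\tau,\tag{5}$$

which is finite almost everywhere by integration in polar coordinates.

**Theorem 2.** *Let $d\ge1$ and $n\ge4$. Under the prior $d\theta\,d\sigma/\sigma$, the posterior has a fixed shape if and only if $p$ is the image, under an invertible affine map, of one of the following:*

1. *the standard normal law;*
2. *the law of $d$ independent standard exponential variables;*
3. *the uniform law on a $d$-dimensional simplex $\Delta$.*

**Proof.** The property is unaffected by affine maps of the noise. For sufficiency it is enough to write $L_{\mathbf x}\propto R_tL$, with $L$ fixed and $tx=\hat\theta+\hat\sigma x$.

In case 1, take $\hat\theta=\bar x$, $\hat\sigma^2=\sum_i\|x_i-\bar x\|^2$ and $L=\exp(-n\|\eta\|^2/2-\tau^2/2)$.

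In case 2, let $\hat\theta$ be the coordinatewise minimum of the sample. Take $\hat\sigma=\sum_i\mathbf 1'(x_i-\hat\theta)$ and $L=1\{\eta\ge0\}\exp(-n\mathbf 1'\eta-\tau)$.

In case 3, let $\xi_0,\dots,\xi_d$ be the barycentric coordinates of $\Delta$. The set

$$[\mathbf x]=\{y:\ \xi_l(y)\ge\min_i\xi_l(x_i),\ 0\le l\le d\}\tag{6}$$

is a homothet $t\Delta$ of ratio $1-\sum_l\min_i\xi_l(x_i)$, unless all the $x_i$ coincide. It lies in every homothet of $\Delta$ that contains the sample. So we may take $L=1\{\gamma\Delta\subset\Delta\}$.

Necessity is proved in Section 5.3. □

In these three models, the predictive density (1) has the plug-in form (2) for every $\alpha$ and $q$. For $d\ge2$, the uniform laws on a cube or a ball do not give a posterior of fixed shape.

## 4. Conclusion and perspectives

For a known scale and a proper prior density, we have found all models in which the posterior is a translate of one density. Under the assumptions of Corollary 2(b), the normal model is the only one in which (1) is a plug-in density with an expanded scale. For an unknown scale, the right invariant prior and $n\ge4$, exactly three types of noise give a fixed shape.

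We have not classified improper priors for one observation with known scale. For an unknown scale, we have not treated $n\le3$ or other priors, and we do not prove that (2) implies a fixed posterior shape.

## 5. Appendix

### 5.1. Auxiliary lemmas

The first lemma is the usual regularity argument for equations of Levi-Civita type.

**Lemma 2 (Smoothness).** *Let $U\subset G$ and $B\subset\mathbb R^d$ be open and nonempty, and let $\varphi$ be finite and measurable on $UB=\{\gamma x:\gamma\in U,\ x\in B\}$. Suppose that the functions $\gamma\mapsto\varphi(\gamma x)-\varphi(\gamma x')$, $x,x'\in B$, lie in a finite-dimensional space $E\subset L^0(U)$. Then $\varphi$ has a smooth version, and the derivatives of $\varphi(\gamma x)$ in $x$ of every positive order lie in $E$.*

**Proof.** The functions $\gamma\mapsto\varphi(\gamma x)$ span a finite-dimensional space and depend continuously on $x$. Choosing a basis among them, we get

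$$\varphi(\gamma x)=\sum_ia_i(x)\,\varphi(\gamma x_i)\tag{7}$$

with continuous $a_i$. For almost every $\gamma$, (7) holds for almost every $x$, so $\varphi$ has a continuous version on $\gamma B$. These sets cover $UB$.

The basis functions are now continuous, so they have a dual family $\psi_i\in C_c^\infty(U)$. Then $a_i(x)=\int\psi_i(\gamma)\varphi(\gamma x)\,d\gamma$, which is smooth, as the substitution $\eta\mapsto\eta-\tau x$ shows. By (7), $\varphi$ is smooth. The last claim holds because $E$ is closed. □

**Lemma 3 (Orthants).** *Let $S\subset\mathbb R^d$ have positive measure. Suppose that, up to null sets, $S\cap(S+a)$ is a translate of $S$ for every $a$. Then $S$ is an invertible affine image of $\mathbb R^j\times[0,\infty)^{d-j}$ for some $j$.*

**Proof.** The set $K=\{w:S+w\subset S\}$ is a closed semigroup. Let $2w\in K$ and $S'=S\cap(S+w)$. Then $S'+w\subset S'$, and $S'$ is a translate of $S$, so $w\in K$. Hence $K$ is a closed convex cone.

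If $S\cap(S+a)=S+c$, then $K\cap(K+a)=K+c$. So $K$ makes $\mathbb R^d/(K\cap-K)$ a lattice. By Yudin's theorem, a closed pointed cone that makes a finite-dimensional space a lattice is generated by a basis (see Aliprantis and Tourky (2007)). We may thus assume $K=\mathbb R^j\times[0,\infty)^{d-j}$, and we ignore the first $j$ coordinates.

Now $(S+a)\cap(S+b)=S+\max(a,b)$. Replace $S$ by its set of density points, so that this identity and $S+K\subset S$ hold exactly. For $x,y\in S$ we get $0\in(S-x)\cap(S-y)=S-\min(x,y)$. So $S$ is an upper set closed under minima. Up to a null set it is $\{z\ge c\}$, where $c=\inf S$. Each $c_i$ is finite, since otherwise $K$ would contain the whole $i$-th axis. □

Rogers and Shephard (1957) characterized simplices among convex bodies through intersections of translates. We need a counterpart for unions, with no convexity assumed.

**Lemma 4 (Simplices).** *Let $C\subset\mathbb R^d$ be compact with nonempty interior. Suppose that, for any two homothets of $C$, there is a homothet containing both that lies in every homothet containing both. Then $C$ is a simplex.*

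**Proof.** Let $\mathcal V$ be the set of unit vectors $\nu$ such that some closed ball in $C$, with centre $c$ and radius $r>0$, has $c+r\nu\in\partial C$. The distance to the complement of $C$ is Lipschitz, nonzero and compactly supported. Its gradient lies almost everywhere in $-\mathcal V\cup\{0\}$. This function cannot be monotone in any direction, so $\mathcal V$ lies in no closed half-space through the origin.

Write $h_F(\nu)=\max_{x\in F}x'\nu$. Let $F$ be a union of two homothets, and let $\hat F$ be the least homothet containing it. We claim that

$$h_{\hat F}=h_F\quad\text{on }\mathcal V.\tag{8}$$

Let $y'\nu>h_F(\nu)$. The homothet $y+M(C-c-r\nu)$ has $y$ on its boundary. It contains the ball of centre $y-Mr\nu$ and radius $Mr$, whose interior contains $F$ for large $M$. A small shift of this homothet still contains $F$ and omits $y$. So $y\notin\hat F$, which proves (8).

By (8), the functions $\nu\mapsto ah_C(\nu)+b'\nu$ on $\mathcal V$, with $a>0$, are closed under maxima. Adding a large multiple of $h_C$ shows that the same is true of the vector space obtained with $a\in\mathbb R$. This space has dimension at most $d+1$.

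Given distinct $\nu_0,\dots,\nu_m\in\mathcal V$, the space contains the functions $\big(\min_{l\ne i}(\nu_i-\nu_l)'\nu\big)_+$. The $i$-th one is positive at $\nu_i$ and zero at the other $\nu_l$, so $m\le d$. Thus $\mathcal V$ has exactly $d+1$ elements, and

$$\Delta=\{x:\ x'\nu\le h_C(\nu),\ \nu\in\mathcal V\}$$

is a simplex containing $C$.

Any interior point $y$ of $\Delta$ lies in a small homothet $C'\subset\Delta$ of $C$. Let $tC$ be the least homothet containing $C\cup C'$. By (8), $t\Delta=\Delta$. Hence $t=e$ and $y\in C$. □

### 5.2. Proof of Theorem 1: statement 2 implies statement 3

Here $G=\mathbb R^d$. We first identify $g$, and then show that $f_1$ belongs to the class of $g$. The same argument applies to every $f_i$.

*Step 1: the support of $g$.* By Fubini's theorem, we can choose $t_2,\dots,t_N$ such that $f_*=\prod_{i\ge2}R_{t_i}f_i$ is integrable and nonzero, and $f_*R_tf_1\in\mathcal O(g)\cup\{0\}$ for almost every $t$. Apply Proposition 1 to $\sqrt{f_*}$, $\sqrt{f_1}$ and $\sqrt g$. It gives

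$$R_sf_*\,R_tf_1\in\mathcal O(g)\cup\{0\}\quad\text{for all }s,t,\tag{9}$$

and it gives (3) whenever $R_sg\,R_tg\ne0$.

Let $S=\{g>0\}$, and let $A$ be the set of $a$ for which $S\cap(S+a)$ is not null. It is a neighbourhood of $0$. Let $a,b\in A$ and $S\cap(S+a)=S+c$. Then $S\cap(S+a+b)$ contains $(S+c)\cap(S+c+b)$, so $a+b\in A$. Hence $A=\mathbb R^d$, and (3) holds without exception.

By Lemma 3, after translating $g$, the set $S$ is a cone $K$, linearly isomorphic to $\mathbb R^j\times[0,\infty)^{d-j}$. Lemma 1 applies with $H=K\cap-K$.

*Step 2: the exponential block.* Let $\ell=\log g$ on $K$. For $w\in K$, the function $R_wg$ is positive on $K$, so $R_w\ell-\ell\in E$. Apply Lemma 2 with $U=B=\operatorname{int}K$, and let $x\to0$. We find that $\ell$ is smooth and that its derivatives of positive order lie in $E$.

For $0\ne h\in H$, the derivative $\partial_h\ell$ is not constant, because $g$ is integrable on almost every line parallel to $h$. Since $\dim E\le1+j$, the map $h\mapsto\partial_h\ell$ is an isomorphism of $H$ onto $E/\mathbb R$.

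It follows that $Z=\{w:\partial_w\ell\text{ is constant}\}$ is a complement of $H$. Choose coordinates $z$ on $Z$ in which $K\cap Z$ is the positive orthant. Then $\ell=\ell_0-\lambda'z$, where $\ell_0$ is a smooth function on $H$ and $e^{\ell_0}$ is integrable.

*Step 3: the normal and log-gamma blocks.* For $a,b\in H$, define $M_ab\in H$ by requiring $\partial_a\partial_b\ell_0-\partial_{M_ab}\ell_0$ to be constant. Then $M_ab=M_ba$. The operators $M_a$ commute, because they represent the derivatives $\partial_a$ on $E/\mathbb R$. Moreover,

$$\partial_c\partial_{M_ab}\ell_0=\partial_a\partial_b\partial_c\ell_0=\partial_b\partial_{M_ac}\ell_0 .$$

So each $M_a$ is symmetric for the form

$$\langle b,c\rangle=-\int_H\chi^2e^{\ell_0}\,\partial_b\partial_c\ell_0,\qquad\chi\in C_c^\infty(H).$$

Integration by parts gives

$$\langle b,b\rangle=\int e^{\ell_0}(\chi\,\partial_b\ell_0+\partial_b\chi)^2-\int e^{\ell_0}(\partial_b\chi)^2 .$$

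For a large enough ball $B$, the form $\int_Be^{\ell_0}(\partial_b\ell_0)^2$ is positive definite in $b$. Take $\chi=1$ on $B$, with $\sup\|\nabla\chi\|$ small. Then $\langle\cdot,\cdot\rangle$ is an inner product.

The $M_a$ therefore have a common basis of eigenvectors $e_i$. For $i\ne l$, the vector $M_{e_i}e_l=M_{e_l}e_i$ is a multiple of both $e_i$ and $e_l$, so it is zero. After rescaling, $M_{e_i}e_i=\epsilon_ie_i$ with $\epsilon_i\in\{0,1\}$. Thus the mixed second derivatives of $\ell_0$ are constant, and so is $\partial_i^2\ell_0-\epsilon_i\partial_i\ell_0$.

Call $u$ the coordinates with $\epsilon_i=0$, and $v$ those with $\epsilon_i=1$. If $\epsilon_i=1$ and $l\ne i$, then $\partial_l\partial_i\ell_0=\partial_l\partial_i^2\ell_0=0$. Hence $\partial_i\ell_0=a_i-b_ie^{v_i}$, and the rest of $\ell_0$ is a quadratic polynomial in $u$. By integrability $g$ has the form (4), and

$$E=\operatorname{span}\{1,\ u_i,\ e^{v_i}\}.\tag{10}$$

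*Step 4: the density $f_1$.* By (9), $f_*$ is positive on a translate of $K$. So for any ball there is an $s$ with $R_sf_*>0$ on that ball. By (9) again, $\{f_1>0\}$ agrees on each large ball with a translate of $K$. Letting the ball grow, we obtain $\{f_1>0\}=\{z\ge c\}$ with $c_i\in[-\infty,\infty)$.

Let $a+K\subset\{f_1>0\}$, and put $\psi=\log R_af_1$ on $K$. Choose $s$ with $R_sf_*>0$ on $K$. For each $w\in K$, the function $R_sf_*\,R_{a+w}f_1$ lies in $\mathcal O(g)$ and is positive on $K$. Lemma 1 gives $R_w\psi-\psi\in E$. By Lemma 2, $\psi$ is smooth and its first derivatives lie in $E$.

By (10) and the symmetry of the Hessian, the Hessian of $\psi$ has a constant $u$-block, a diagonal $v$-block with entries proportional to $e^{v_i}$, and no other nonzero entries. So $\log f_1$ is a quadratic polynomial in $u$, plus terms $a_iv_i-b_ie^{v_i}$, plus a linear form in $z$. The sets $a+K$ overlap, so the coefficients do not depend on $a$. Integrability forces the $c_i$ to be finite and gives the signs required in (4). □

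### 5.3. Proof of Theorem 2: necessity

Let $P=\{p>0\}$ and $\varphi=\log p$ on $P$. For any finite configuration $\mathbf x$, put $\Sigma_{\mathbf x}=\{L_{\mathbf x}>0\}$. Its section at height $\tau$ is $\bigcap_i(P-\tau x_i)$. The indicator of this section is continuous in $\tau$ as an element of $L^1_{\rm loc}$, and it tends to $1_P$ as $\tau\to0$. In particular, $\Sigma_{\mathbf x}$ is never null.

Call $\mathbf x$ *good* if $\tau^{(n-1)d}L_{\mathbf x}\in\mathcal O(g)$. By hypothesis, almost every $\mathbf x\in(\mathbb R^d)^n$ is good. Since $R_tL_{\mathbf x}=L_{t\mathbf x}$, we have $g\propto\tau^{(n-1)d}L_{\mathbf x^0}$ for some $\mathbf x^0$. We are free to replace $g$ by any $R_tg$.

*Step 1: geometric means.* We use $n\ge4$ here. By (5) and Fubini's theorem, we can choose $\mathbf x$ such that

$$f_1^2=\tau^dL_{(x_1,x_2)}\quad\text{and}\quad f_2^2=\tau^{(n-3)d}L_{(x_3,\dots,x_n)}$$

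are integrable, and $(x_1,x_2,tx_3,\dots,tx_n)$ is good for almost every $t$. Apply Proposition 1 to $f_1$, $f_2$ and $(\tau^{-d}g)^{1/2}$. The product $R_sg\,R_tg$ is positive on $\Sigma_{(s\mathbf x^0,t\mathbf x^0)}$, so it is nonzero, and (3) follows. Take $S_t=\Sigma_{t\mathbf x^0}$, $S$, $H$ and $E$ from Lemma 1.

Define the closed set $C=\{x\in\mathbb R^d:S\subset\Sigma_x\}$. It contains the points of $\mathbf x^0$, and $x\in tC$ if and only if $S_t\subset\Sigma_x$. Hence

$$S_t\subset S_s\iff s\mathbf x^0\in(tC)^n\iff sC\subset tC.\tag{11}$$

By (3), each $S_s\cap S_t$ equals some $S_r$. By (11), any two homothets of $C$ therefore lie in a least one.

*Step 2: $C$ has nonempty interior $C^\circ$.* We use three facts on topological dimension, for separable metric spaces (Hurewicz and Wallman (1941)):

- a subset of $\mathbb R^d$ with empty interior has dimension at most $d-1$;
- dimension is subadditive on products;
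- if a continuous map from a compact space $A$ to $B$ has fibres of dimension at most $m$, then $\dim A\le m+\dim B$.

Let $N>d+1$ be a power of two, and let $a_1,\dots,a_N\in[0,1]^d$ be translations. By (3), $\prod_i(R_{a_i}g)^{1/N}$ is a multiple of some $R_{t(a)}g$. The map $t$ is continuous, by Hölder's inequality and (F2). By (11), $a_i+x_1^0\in t(a)C$ for every $i$. So each fibre of $t$ embeds in $C^N$. If $C^\circ$ were empty, we would get $Nd\le N(d-1)+d+1$, which is false.

Let $P^\circ$ be the largest open set contained in $P$ up to a null set. By Fubini's theorem, $\gamma C^\circ\subset P^\circ$ for almost every $\gamma\in S$. So $P^\circ$ is nonempty.

*Step 3: $\varphi$ is locally a polynomial.* For good $\mathbf x\in(C^\circ)^n$, Lemma 1 gives $\log L_{\mathbf x}-\log L_{\mathbf x^0}\in E$. By continuity this holds for all $\mathbf x\in(C^\circ)^n$. Varying one point, we obtain

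$$\big[\gamma\mapsto\varphi(\gamma x)-\varphi(\gamma x')\big]\in E\qquad(x,x'\in C^\circ).\tag{12}$$

For this step, translate $g$ so that $0\in C^\circ$. Let $B$ be a ball with closure in $P^\circ$. For small $\varepsilon$, the set $U=\{\eta\in B,\ \tau<\varepsilon\}$ lies in $S$. Apply Lemma 2 to $U$ and a small ball around $0$. It shows that $\varphi$ is smooth on $B$, and that $\tau^{|\kappa|}\partial^\kappa\varphi(\eta)\in E|_U$ for every multi-index $\kappa\ne0$.

Let $d_r$ be the dimension of the span of the derivatives of $\varphi$ of order $r$ on $B$. Different powers of $\tau$ are linearly independent, so

$$d_1+d_2+\cdots\le\dim H.\tag{13}$$

In particular, $\varphi$ is a polynomial on each component of $P^\circ$.

Let $W$ be the largest linear space of translations in $H$, and let $j=\dim W$. Since $H$ is connected, either $H=W$, or $\dim H=j+1$ and $H$ contains all dilations about some point.

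Every section of $S$ is invariant under $W$. Letting $\tau\to0$, so is $P$, and hence so is each component of $P^\circ$. By integrability, $\partial_w\varphi$ is not constant on a component when $0\ne w\in W$. So if $j\ge1$, then $d_1\ge j$ and $d_2\ge1$, and (13) gives

$$\dim H=j+1,\qquad d_1=j,\qquad d_2=1,\qquad d_3=0.\tag{14}$$

Thus either $H$ contains the dilations about a point, or $H=\{e\}$.

*Step 4: $H$ contains dilations.* Translate $g$ so that their centre is $0$. The sections of $S$ then do not depend on $\tau$, so they all equal $P$. Thus $S_t=\Sigma_{t0}$, where $t0$ is the image of the origin.

Read the identities $S\cap S_t=S_r$ at height $\tau=1$. They show that $P\cap(P+a)$ is a translate of $P$ for every $a$. By Lemma 3, $P$ is the product of a linear space and a translated orthant. That linear space is $W$, since its translations preserve $S=\Sigma_0$. Also $P^\circ$ is connected, so $\varphi$ is one polynomial on $P$.

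If $j=0$, then (13) makes $\varphi$ affine. This is case 2 of the theorem.

If $j\ge1$, then (14) makes $\varphi$ quadratic, and $\{w:\partial_w\varphi=0\}$ is a complement of $W$. So $p$ is constant along orthants of dimension $d-j$. Integrability forces $j=d$, which is case 1.

*Step 5: $H=\{e\}$.* Now $E$ consists of the constants, and $\varphi$ is locally constant on $P^\circ$. Each function in (12) is therefore constant on $S$. It vanishes when $\eta\in B$ and $\tau$ is small, so it is zero. Hence $p$ is a positive constant on $\gamma C^\circ$ for almost every $\gamma\in S$, and $C^\circ$ has finite volume.

The set of $t$ with $t\mathbf x^0\in(C^\circ)^n$ is open and nonempty, and $tC\subset C$ for each such $t$, by (11). Fix one of them. Then $C^\circ$ contains a ball of fixed radius around every point of $tC$. As its volume is finite, $C$ is bounded. By Lemma 4, $C$ is a simplex.

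Define $[\mathbf x]$ by (6) for this simplex. For good $\mathbf x$ we have $\Sigma_{\mathbf x}=S_t$ with $\mathbf x\in(tC)^n$. Hence $[\mathbf x]\subset tC$, so $\Sigma_{\mathbf x}\subset\Sigma_y$ for every $y\in[\mathbf x]$. Since $[\gamma\mathbf x]=\gamma[\mathbf x]$, Fubini's theorem shows that $[\mathbf x]\setminus P$ is null for almost every $\mathbf x\in P^n$.

The measure of $[\mathbf x]\setminus P$ is continuous in $\mathbf x$. So it vanishes on all of $\bar P^{\,n}$, where $\bar P$ is the support of the law $p$. Taking repeated points, we conclude that for $x\ne y$ in $\bar P$, the simplex $[(x,y)]$ lies in $\bar P$, and lies in $P$ up to a null set.

It follows that $\bar P$ is convex. A homothet of $C$ equals $[(x,y)]$ for any two of its vertices, so $P^\circ$ is the whole interior of $\bar P$. Thus $p$ is constant on $\bar P$. Being convex with finite positive volume, $\bar P$ is compact.

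Let $\Delta$ be a largest homothet of $C$ in $\bar P$, with barycentric coordinates $\xi_l$. Suppose that $x\in\bar P\setminus\Delta$, say $\xi_0(x)<0$. Let $y$ be the vertex with $\xi_0(y)=1$. Then $[(x,y)]\subset\bar P$ is a homothet of $\Delta$ of ratio

$$1-\sum_l\min\big(\xi_l(x),\xi_l(y)\big)>1,$$

a contradiction. So $\bar P=\Delta$, which is case 3. □

## References

Aliprantis, C.D. and Tourky, R. (2007) *Cones and Duality*. American Mathematical Society.

Barndorff-Nielsen, O. and Pedersen, K. (1968) Sufficient data reduction and exponential families. *Math. Scand.* 22, 197-202.

Dynkin, E.B. (1951) Necessary and sufficient statistics for a family of probability distributions. *Uspekhi Mat. Nauk* 6, 68-90.

Eberl, W. Jr. (1983) Invariantly sufficient equivariant statistics and characterizations of normality in translation classes. *Ann. Statist.* 11, 330-336.

Ferguson, T.S. (1962) Location and scale parameters in exponential families of distributions. *Ann. Math. Statist.* 33, 986-1001.

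Ferguson, T.S. (1964) A characterization of the exponential distribution. *Ann. Math. Statist.* 35, 1199-1207.

Ghosh, A., Harris, I.R., Maji, A., Basu, A. and Pardo, L. (2017) A generalized divergence for statistical inference. *Bernoulli* 23, 2746-2783.

Göbler, K., Windisch, T. and Drton, M. (2025) Nonlinear causal discovery for grouped data. *Proc. UAI*. arXiv:2506.05120.

Hurewicz, W. and Wallman, H. (1941) *Dimension Theory*. Princeton University Press.

Kac, M. (1939) On a characterization of the normal distribution. *Amer. J. Math.* 61, 726-728.

Kubokawa, T., Marchand, É. and Strawderman, W.E. (2015) On predictive density estimation for location families under integrated squared error loss. *J. Multivar. Anal.* 142, 57-74. Preprint: arXiv:1408.5297.

Lukacs, E. (1955) A characterization of the gamma distribution. *Ann. Math. Statist.* 26, 319-324.

Mattner, L. (2000) Minimal sufficient statistics in location-scale parameter models. *Bernoulli* 6, 1121-1134.

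Ommane, Y. and Ouassou, I. (2019) Minimaxity and admissibility of predictive density estimators under S-Hellinger distances. *Afrika Statistika* 14, 1951-1976.

Pfanzagl, J. (1972) Transformation groups and sufficient statistics. *Ann. Math. Statist.* 43, 553-568.

Rogers, C.A. and Shephard, G.C. (1957) The difference body of a convex body. *Arch. Math.* 8, 220-233.

Zhang, K. and Hyvärinen, A. (2009) On the identifiability of the post-nonlinear causal model. *Proc. UAI*. arXiv:1205.2599.
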